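# A Short Proof of the HeavyCOAT Convergence Rate for Centered Compositional Data under an Eigenvalue Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** The HeavyCOAT procedure of Li, Srinivasan, Xue and Zhan (2023) estimates a sparse latent shape matrix by thresholding a regularized Tyler's M-estimator under a positive-definiteness constraint. We give a short proof of its spectral-norm rate, together with its selection, sign and risk guarantees. We assume centered elliptical data, a trace-normalized shape matrix of bounded norm, a number of components proportional to the sample size, and large enough tuning constants. The proof compares Tyler's weights with one scalar chosen from the sample spectrum. It uses no deterministic equivalent and no leave-one-out analysis. The unconstrained estimator needs no further assumption. For the constrained estimator, we assume that the smallest true eigenvalue exceeds the constraint level by a margin of the order of the rate. The original rate theorem states no such condition, and a counterexample shows that it is false without one.

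*Key words and phrases:* Compositional data, Elliptical distribution, Leverage score, Shape matrix, Thresholding, Tyler's M-estimator.

## 1. Introduction

Microbiome studies usually record the proportions of taxa, although the scientific questions concern their absolute abundances. Log-ratio analysis (Aitchison, 1986) connects the two. When there are many taxa and the abundances have heavy tails, their dependence is naturally described by the shape matrix of an elliptical model.

Thresholding is the standard tool for sparse covariance matrices; see Bickel and Levina (2008) and Rothman et al. (2009). Xue et al. (2012) added a positive-definiteness constraint, and Cao et al. (2019) adapted thresholding to compositions. Li et al. (2023) combined these ideas with a regularized form of the M-estimator of Tyler (1987). Their main result, Theorem 3, gives the resulting HeavyCOAT estimator the spectral-norm rate $s_0(\sqrt{\log p/n}+s_0/p)^{1-q}$.

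The difficulty is that Tyler's estimator is a weighted sample covariance matrix whose $n$ weights solve a coupled nonlinear system. Goes et al. (2020), whose condition on the regularization parameter is the one used by Li et al., locate the root of this system near a deterministic constant vector. The simplest treatment we know is that of Romanov et al. (2023), which also covers non-elliptical data. Both papers define the constant by an equation involving an expected leave-one-out resolvent. One must then analyze that equation and show that the random resolvents follow their expectations.

Our contribution is a proof that needs neither step. We choose the constant from the sample spectrum, so that Tyler's equations hold exactly on average over the observations. Rotating the data matrix from the left does not change this choice. Each individual equation therefore holds up to the fluctuation of one quadratic form in a uniform unit vector. A matrix inequality turns this into a bound on all the weights.

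Several ingredients are borrowed. Comparing the extreme weights is an idea of Couillet et al. (2015), also used by Couillet and McKay (2014) and Romanov et al. (2023). Zhang et al. (2016, Lemma 3.2) applied rotation invariance to unregularized leverage scores. The thresholding argument follows Bickel and Levina (2008) and Rothman et al. (2009). The simplification comes from the sample-based choice of the constant and the explicit bound in Lemma 1.

We cannot prove the theorem of Li et al. literally as printed, because in that form it is false. The data must be centered, and the constraint requires a condition on the smallest eigenvalue. We add these two assumptions and show that neither can simply be deleted. Otherwise we obtain their rate and their other three theorems, for every sub-matrix size and under a weaker condition on the regularization parameter. Our comparisons refer to their accepted manuscript; we have not seen its supplement.

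Section 2 sets up the model, and Section 3 describes the estimator and states the two key lemmas. Section 4 gives the theorems, Section 5 the counterexample, and Section 6 concludes. The proofs follow in the Supplementary Materials. Sections S1 and S2 contain the whole argument when $p\ge p_0/2$, which includes the choice $p=p_0-1$ of Li et al.

## 2. Preliminaries

### 2.1 Problem Setting

The latent log-basis vectors are
$$\mathbf Y_{0,i}=\mu+u_i\Sigma_0^{1/2}\xi_i\in\mathbb R^{p_0},\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent and uniform on the unit sphere, and the $u_i$ are nonzero scalars. Fix $2\le p<p_0$. Let $A$ consist of the first $p$ rows of the projection $I-\mathbf 1\mathbf 1^T/p_0$. The first $p$ centered log-ratios of the $i$th composition form the observed vector $\mathbf X_{c,i}=A\mathbf Y_{0,i}$.

We assume throughout that the data are **centered**, meaning $A\mu=0$. This is needed because the procedure does not estimate a location. For example, if $A\mu=e_1$ and the $u_i$ are tiny, the first diagonal entry of the estimator $\hat\Gamma$ below is close to $p$. An unknown location can be removed from an i.i.d. sample by differencing disjoint pairs, as in Goes et al. (2020).

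### 2.2 The Shape Matrix

The target $\Sigma=(\sigma_{jk})$ is the leading $p\times p$ block of $\Sigma_0$. The observed vectors have shape matrix $\Gamma=A\Sigma_0A^T\succ0$. As in Li et al., the scale is fixed by $\operatorname{tr}\Gamma=p$.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. Suppose that $\|\Sigma_0\|_2\le M$. Then $\|\Gamma\|_2\le M$, so $M\ge1$. With $f=\Sigma_0\mathbf 1/p_0$, the entries of $\Gamma$ are $\sigma_{jk}-f_j-f_k+\mathbf 1^Tf/p_0$. Since $\|f\|_2\le M/\sqrt{p_0}$, we get the following variant of Proposition 1 of Cao et al. (2019):
$$\|\Gamma-\Sigma\|_{\max}\le 3M/\sqrt{p_0}.\tag{2.1}$$

## 3. Methodology

The theorems of Li et al. concern a single group, so we describe their procedure in that case.

### 3.1 Estimation Step

Given $x_1,\dots,x_n\in\mathbb R^p$, the regularized Tyler's estimator solves
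$$\tilde\Gamma=\frac1{1+\alpha}\,\frac pn\sum_{i=1}^n\frac{x_ix_i^T}{x_i^T\tilde\Gamma^{-1}x_i}+\frac{\alpha}{1+\alpha}I.\tag{3.1}$$
For $\alpha>\max(0,p/n-1)$ and data in general position, there is a unique positive-definite solution, and the fixed-point iteration converges to it (Pascal et al., 2014, Theorem III.1; Sun et al., 2014, Theorem 11 and Proposition 18). HeavyCOAT applies (3.1) to the $\mathbf X_{c,i}$ and rescales $\tilde\Gamma-\frac{\alpha}{1+\alpha}I$ to have trace $p$. The result is denoted by $\hat\Gamma$.

Equation (3.1) is unchanged when any observation is multiplied by a nonzero scalar. Replacing the $u_i$ by independent $\chi_{p_0}$ variables, we may therefore take $x_1,\dots,x_n$ to be independent $N(0,\Gamma)$ vectors. Let $X$ have rows $x_i^T$, and put $S=X^TX/n$. Define
$$d_i=\frac\alpha p\,x_i^T\tilde\Gamma^{-1}x_i,\qquad W=\frac1n\sum_{i=1}^n\frac{x_ix_i^T}{d_i},\qquad \theta=\frac{p}{n(1+\alpha)}.$$
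Then (3.1) reads $\tilde\Gamma=\frac\alpha{1+\alpha}(W+I)$, so
$$\hat\Gamma=\frac{pW}{\operatorname{tr}W},\qquad x_i^T(d_iW+d_iI)^{-1}x_i=n\theta\quad(i=1,\dots,n).\tag{3.2}$$

If every $d_i$ were equal to $z$, these equations would say that every diagonal entry of
$$H=\frac1nX(S+zI)^{-1}X^T$$
equals $\theta$. We choose $z>0$ so that this holds on average:
$$\operatorname{tr}H=\operatorname{tr}\{S(S+zI)^{-1}\}=n\theta.\tag{3.3}$$
There is exactly one such $z$, since the middle expression decreases continuously from $\min(n,p)>n\theta$ to $0$. It depends on the data only through $S$.

**Lemma 1.** *If $\rho=p\|S\|_2/\{(1+\alpha)\operatorname{tr}S\}<1$, then*
$$\max_i\Big|\frac{d_i}z-1\Big|\le\frac1{1-\rho}\,\max_i\Big|\frac{H_{ii}}\theta-1\Big|.$$

**Lemma 2.** *For $0<t\le1/2$, we have $P(\max_i|H_{ii}-\theta|>2t)\le4ne^{-nt^2/8}$.*

Lemma 1 is deterministic, and the bound in Lemma 2 does not depend on $\Gamma$. We never need to show that $z$ concentrates, because it cancels in the trace normalization.

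### 3.2 Thresholding Step

For $\varepsilon>0$ and $\lambda>0$, the HeavyCOAT estimator is
$$\hat\Sigma=\operatorname*{argmin}_{Z\succeq\varepsilon I}\ \frac12\|Z-\hat\Gamma\|_F^2+\lambda\sum_{j\ne k}|Z_{jk}|.\tag{3.4}$$
Let $\mathcal S_\lambda$ apply $x\mapsto\operatorname{sgn}(x)(|x|-\lambda)_+$ to the off-diagonal entries of a matrix. The unconstrained minimizer is $T=\mathcal S_\lambda(\hat\Gamma)$. Hence $\hat\Sigma=T$ whenever $T\succeq\varepsilon I$; compare Xue et al. (2012).

## 4. Theoretical Properties

For $0\le q<1$, and with $0^0=0$, the parameter space is
$$U(q,M,s_0)=\Big\{\Sigma_0\succ0:\ \|\Sigma_0\|_2\le M,\ \max_j\sum_{k=1}^{p_0}|\sigma_{jk}|^q\le s_0\Big\}.$$
The conventions $A\mu=0$ and $\operatorname{tr}\Gamma=p$ remain in force. We assume

**(A1):** $\Sigma_0\in U(q,M,s_0)$, $p_0/n\to r\in(0,\infty)$, and $\alpha$ is fixed with $1+\alpha>M(1+\sqrt r)^2$.

Li et al. require the stronger inequality $1+\alpha>r+M(1+\sqrt r)^2$, and also $s_0/p_0\to0$. Since $M\ge1$, (A1) ensures that (3.1) is solvable for large $n$. All the bounds in this section hold for large $n$, uniformly in $\Sigma_0$ and $p$.

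**Proposition 1.** *Under (A1), there is a constant $C_0=C_0(M,r,\alpha)$ such that, with probability at least $1-C_0n^{-6}$,*
$$\|\hat\Gamma-\Sigma\|_{\max}\le C_0\Big(\sqrt{\frac{\log p}n}+\frac1p\Big).$$

Fix $C_1,C_2\ge6C_0$, and set
$$\lambda=C_1\sqrt{\frac{\log p}n}+C_2\frac{s_0}p,\qquad \delta=2s_0\lambda^{1-q}+\lambda.$$
The quantity $\delta$ has the order of the claimed rate. The margin condition is

**(A2):** $\lambda_{\min}(\Sigma)\ge\varepsilon+\delta$.

For example, (A2) holds for large $n$ if the rate tends to zero and $\lambda_{\min}(\Sigma)-\varepsilon$ stays above a positive constant.

Theorems 1–4 are numbered as in Li et al. The first two concern the zeros and signs of $\Sigma$.

**Theorem 1.** *Under (A1) and (A2), with probability tending to one, $\hat\sigma_{jk}=0$ for every $(j,k)$ with $\sigma_{jk}=0$.*

**Theorem 2.** *Under (A1) and (A2), suppose that $\lambda\le\frac23\min\{|\sigma_{jk}|:\sigma_{jk}\ne0\}$. Then, with probability tending to one, $\operatorname{sgn}\hat\sigma_{jk}=\operatorname{sgn}\sigma_{jk}$ for every $(j,k)$.*

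The next result is the main theorem, and the last is its counterpart in expectation.

**Theorem 3.** *Under (A1) and (A2),*
$$\|\hat\Sigma-\Sigma\|_2=O_p\bigg(s_0\Big(\sqrt{\frac{\log p}n}+\frac{s_0}p\Big)^{1-q}\bigg).$$

**Theorem 4.** *There is a constant $C_3$ such that $E\|\hat\Sigma-\Sigma\|_2^2\le C_3s_0^2\lambda^{2-2q}$, uniformly over $\Sigma_0$ satisfying (A1) and (A2).*

**Remark 1.** Condition (A2) serves to make the constraint inactive. We prove all four conclusions for $T$ under (A1) alone. Thus Theorems 1–3 hold for $\hat\Sigma$ whenever $P(T\succeq\varepsilon I)\to1$. For any $\varepsilon\le\lambda_{\min}(\Sigma)$, all four also hold for the positive-definite matrix $T+(\varepsilon-\lambda_{\min}(T))_+I$. It has the same off-diagonal entries as $T$ and, by Weyl's inequality, at most twice the error. See Choi et al. (2019) for related repairs.

**Remark 2.** If $p\ge p_0/2$, then $1/p\le\sqrt{\log p/n}$ for large $n$, and the proofs allow $C_2=0$. With that choice, the term $s_0/p$ disappears from the rate.

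## 5. The Role of the Constraint

One might hope to avoid (A2) by taking $\varepsilon$ small enough. This is not possible.

**Proposition 2.** *Let $q=0$, $M=7$, $s_0=8$ and $p=p_0-1$, with $p_0/n\to r$ and $\alpha$ as in (A1). Fix any $C_2\ge0$ and any sufficiently large $C_1$. There is a sequence $\Sigma_0\in U(0,7,8)$ with $\operatorname{tr}\Gamma=p$ such that, for centered data and every sequence $\varepsilon=\varepsilon_n>0$,*
$$\|\hat\Sigma-\Sigma\|_2/\lambda\to\infty\quad\text{in probability}.$$

For large $\alpha$, this example meets every printed hypothesis of Theorems 3 and 4 of Li et al., which would give an error of order $\lambda$. By Remark 1, $T$ does attain that order, so the failure is caused by the constraint. We do not claim that (A2) is necessary for each individual $\Sigma$.

## 6. Conclusion

For centered elliptical data with $p$ comparable to $n$, the regularized Tyler weights can be controlled by one trace equation, one matrix inequality and rotation invariance. Under (A1), this gives the HeavyCOAT guarantees for soft thresholding. Under the additional margin (A2), it gives them for the constrained estimator. The use of rotations is specific to elliptical models, so the argument does not recover the non-elliptical results of Romanov et al. (2023).

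## Supplementary Materials

Below, $c$ and $C$ are positive constants that may change from line to line. We use two standard Gaussian bounds. First, for $g\sim N(0,I_N)$ and symmetric $B$,
$$P(|g^TBg-\operatorname{tr}B|>s)\le2\exp\Big\{-\frac18\min\Big(\frac{s^2}{\|B\|_F^2},\frac s{\|B\|_2}\Big)\Big\}.\tag{S.1}$$
This is Bernstein's inequality for weighted chi-squares (Wainwright, 2019, Section 2.1.3). If $\|B\|_2\le1$ and $s=Nt$ with $t\le1$, the right side is at most $2e^{-Nt^2/8}$. Second, by Davidson and Szarek (2001, Theorem II.13),
$$P\{\|S\|_2>M(1+\sqrt{p/n}+t)^2\}\le e^{-nt^2/2}.\tag{S.2}$$

### S1. The Estimation Step

**Proof of Lemma 1.** Put $L=\|S\|_2$ and $\eta=\max_i|H_{ii}/\theta-1|$. Suppose that $d_i$ is the smallest of $d_1,\dots,d_n$ and that $d_i<z$. Then
$$d_iW+d_iI\ \preceq\ S+d_iI\ \preceq\ \frac{L+d_i}{L+z}\,(S+zI).$$
The second inequality holds because $(s+d_i)/(s+z)$ increases on $[0,L]$. Inverting and using (3.2) gives $\theta\ge H_{ii}(L+z)/(L+d_i)$. Hence $z-d_i\le\eta(L+z)$.

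If instead $d_i$ is the largest and $d_i>z$, both matrix inequalities reverse, and $d_i-z\le\eta(L+z)$. Thus $\max_i|d_i-z|\le\eta(L+z)$.

Finally, (3.3) gives $n\theta\ge\operatorname{tr}S/(L+z)$. This says that $L/(L+z)\le\rho$, so $L+z\le z/(1-\rho)$. ∎

**Proof of Lemma 2.** Let $O$ be a uniform $n\times n$ orthogonal matrix independent of $X$. Replacing $X$ by $OX$ preserves its law, leaves $S$ and $z$ unchanged, and replaces $H$ by $OHO^T$. Therefore $H_{ii}-\theta$ has the law of
$$\frac{g^T(H-\theta I)g}{g^Tg},\qquad g\sim N(0,I_n)\text{ independent of }H.$$
The matrix $H-\theta I$ has trace zero by (3.3), and norm at most one because $0\preceq H\preceq I$. By (S.1), outside an event of probability at most $4e^{-nt^2/8}$, the numerator is at most $nt$ in absolute value and the denominator is at least $n/2$. A union bound over $i$ finishes the proof. ∎

**Proof of Proposition 1 for $p\ge p_0/2$.** Let $t=8\sqrt{\log n/n}$. Let $\mathcal V$ consist of the $p^2$ vectors $e_j$ and $e_j\pm e_k$, $j<k$. Each ratio $a^TSa/a^T\Gamma a$ has the law of $\chi_n^2/n$. By (S.1), (S.2) and Lemma 2, with probability at least $1-Cn^{-6}$,
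$$\max_{a\in\mathcal V}\Big|\frac{a^TSa}{a^T\Gamma a}-1\Big|\le t,\qquad \|S\|_2\le M(1+\sqrt{p/n}+t)^2,\qquad \max_i|H_{ii}-\theta|\le2t.\tag{S.3}$$
On this event $\operatorname{tr}S\ge(1-t)p$, so (A1) keeps $\rho$ below a constant less than one. Also, $\theta$ is bounded away from zero because $p\ge p_0/2$. Lemma 1 now gives $d_i=z\{1+O(t)\}$ uniformly in $i$. With $\kappa=1/z$, it follows that
$$a^TWa=\kappa\{1+O(t)\}\,a^T\Gamma a\qquad\text{for all }a\in\mathcal V.\tag{S.4}$$

Summing over $a=e_j$ gives $\operatorname{tr}W=\kappa p\{1+O(t)\}$. Since $\hat\Gamma=pW/\operatorname{tr}W$ and $a^T\Gamma a\le2M$, we get $a^T(\hat\Gamma-\Gamma)a=O(t)$ on $\mathcal V$. Polarization yields $\|\hat\Gamma-\Gamma\|_{\max}\le Ct$. Now add (2.1), and note that $t\le C\sqrt{\log p/n}$. ∎

Smaller $p$ is treated in Section S4.

### S2. Proofs of Theorems 1–4

Some diagonal entry of $\Gamma$ is at least one. By (2.1), some $\sigma_{jj}\ge1/2$, so $s_0\ge1/2$. This has two consequences. First, $\lambda^q\le\max(1,\lambda)\le Cs_0$, so $\delta\le Cs_0\lambda^{1-q}$. Second, by Proposition 1, the event
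$$\mathcal E=\{\|\hat\Gamma-\Sigma\|_{\max}\le\lambda/3\}$$
has probability at least $1-C_0n^{-6}$.

On $\mathcal E$, each off-diagonal entry $T_{jk}$ lies between $0$ and $\sigma_{jk}$, and every entry of $T$ is within $4\lambda/3$ of its target. So $T_{jk}=0$ when $\sigma_{jk}=0$, and the signs agree when $|\sigma_{jk}|\ge3\lambda/2$. Moreover, for $j\ne k$,
$$|T_{jk}-\sigma_{jk}|\le\min(|\sigma_{jk}|,2\lambda)\le2|\sigma_{jk}|^q\lambda^{1-q}.$$
The diagonal errors are at most $\lambda/3$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so $\|T-\Sigma\|_2\le\delta$. Under (A2), this gives $T\succeq\varepsilon I$, and hence $\hat\Sigma=T$. Theorems 1–3 follow.

For Theorem 4, note that $\|T\|_F\le\|\hat\Gamma\|_F\le\operatorname{tr}\hat\Gamma=p$ always. Comparing the objective in (3.4) with its value at $\varepsilon I$ gives $\|\hat\Sigma-\hat\Gamma\|_F\le\|\varepsilon I-\hat\Gamma\|_F$, and (A2) gives $\varepsilon\le M$. Both estimators therefore have error at most $Cp$ outside $\mathcal E$. Their risks are at most $\delta^2+Cp^2n^{-6}\le C\delta^2$, because $\delta^2\ge c/n$. Condition (A2) was not used for $T$. ∎

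### S3. Proof of Proposition 2

The idea is that thresholding makes a quadratic form negative in one direction, and the constraint repairs this mainly through a single diagonal entry.

**The matrix.** Fix $K\ge1$, put $h=60(K+1)$, and take an integer $m>Kh^2+4h$. Define a symmetric matrix $B$, indexed by $0,1,\dots,m$, through
$$x^TBx=(x_0/h-x_1)^2+F_1-\frac{F_2+F_3}{26},\qquad F_l=\sum_{j=1}^m(x_j-x_{j+l})^2,$$
where the indices $1,\dots,m$ are cyclic. The triangle inequality gives $F_l\le l^2F_1$, so $F_1-(F_2+F_3)/26\ge F_1/2$. Hence $0\preceq B\preceq6I$, and the kernel of $B$ is spanned by $v=(h,1,\dots,1)^T$. Each row has at most eight nonzero entries. Within the cycle, each row has two negative and four positive off-diagonal entries.

Let $\Sigma_0=\operatorname{bdiag}(B,c_nI)+n^{-1}I$, with $c_n$ chosen so that $\operatorname{tr}\Gamma=p$. Then $c_n\to1$, and $\Sigma_0\in U(0,7,8)$ for large $n$. Put $\Sigma_*=\Sigma-n^{-1}I$ and $D=\hat\Sigma-\Sigma_*$, and pad $v$ with zeros.

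If $C_1\ge100C_0$, Proposition 1 gives $\|\hat\Gamma-\Sigma_*\|_{\max}\le\lambda/30$ with probability tending to one. Work on this event with $n$ large. Suppose, for a contradiction, that $\|D\|_2\le K\lambda$ for some $\varepsilon>0$.

**The multiplier.** Problem (3.4) is convex and strictly feasible. Its optimality conditions give $\Lambda\succeq0$ with
$$\hat\Sigma=\mathcal S_\lambda(\hat\Gamma+\Lambda),\qquad(\hat\Sigma-\varepsilon I)\Lambda=0.$$
The diagonal is not thresholded, so $\Lambda_{00}\le(K+1)\lambda$. Since $\Sigma_*v=0$, we also have $\varepsilon\le K\lambda$. Each column $w$ of $\Lambda$ satisfies $\hat\Sigma w=\varepsilon w$, and hence $\|\Sigma_*w\|_2\le2K\lambda\|w\|_2$.

The nonzero eigenvalues of $\Sigma_*$ stay away from zero, while $\lambda\to0$. So the angle between any nonzero column $w$ and the line through $v$ tends to zero uniformly. For large $n$, this gives $|w_j|\le2|w_0|/h$ for $1\le j\le m$. Applying this to column $0$ and then to the other columns, we obtain
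$$|\Lambda_{jk}|\le2\Lambda_{00}/h\le\lambda/30\qquad(0\le j,k\le m,\ (j,k)\ne(0,0)).$$

**The contradiction.** At these entries, $\hat\Gamma+\Lambda$ is within $\lambda/15$ of $B$. Thus $|D_{jj}|\le\lambda/15$ for $1\le j\le m$. Off the diagonal, $D_{jk}$ is zero if $B_{jk}=0$, and is otherwise within $\lambda/15$ of $-\lambda\operatorname{sgn}B_{jk}$. For $1\le j\le m$, therefore,
$$\sum_{k=1}^mD_{jk}\le2\lambda-4\lambda+7\lambda/15\le-\lambda.$$
It follows that
$$0<v^T\hat\Sigma v=v^TDv\le\lambda(Kh^2+4h-m)<0,$$
which is impossible.

Since $n^{-1}\le\lambda$, we have shown that $P\{\inf_{\varepsilon>0}\|\hat\Sigma-\Sigma\|_2\ge(K-1)\lambda\}\to1$ for each fixed $K$. The constants $M$, $s_0$ and $C_1$ do not depend on $K$. Letting $K=K_n\to\infty$ slowly enough gives the required sequence. ∎

### S4. Small Sub-matrices

This section proves Proposition 1 for $p<p_0/2$. It includes the range $p=o(n)$, which lies outside the proportional regime of Goes et al. and Romanov et al. We compare the weights with those obtained after projecting out one direction.

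We may assume that $p$ exceeds a large constant $p_*$, since otherwise $\|\hat\Gamma-\Gamma\|_{\max}\le2p\le2p_*^2/p$. Keep $t$ and $\mathcal V$ from Section S1. The probability bound for (S.3) holds for every $p$. Fix $a\in\mathcal V$, let $\Pi$ be the orthogonal projection onto $(\Gamma a)^\perp$, and put
$$y_i=\Pi x_i,\qquad g_i=\frac{a^Tx_i}{\sqrt{a^T\Gamma a}},\qquad R_i=\frac p{\|y_i\|_2^2}.$$
Because $\Pi\Gamma a=0$, the standard normal variables $g_i$ are independent of the $y_i$. The covariance matrix of $y_i$ has norm at most $M$ and trace at least $p-M$. For $v\in\mathbb R^n$, write $|v|_s=(n^{-1}\sum_i|v_i|^s)^{1/s}$.

**Step 1: Three Gaussian estimates.** Choose $\beta,\rho_0\in(0,1)$ with $M(1+\sqrt r)^2/(1-\beta)+\beta<\rho_0(1+\alpha)$. We claim that the following hold with probability $1-O(n^{-8})$:

- (i) $\big\|\frac pn\sum_ix_ix_i^T/\|x_i\|_2^2\big\|_2\le\rho_0(1+\alpha)$, and likewise for the $y_i$;
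- (ii) $|R|_6\le C$ and $|(g_i^2-1)_i|_6\le C$;
- (iii) $|Xw|_4^2\le C(1+p/\sqrt n)$ for all $\|w\|_2\le1$.

For (i), the terms with $\|x_i\|_2^2\ge(1-\beta)p$ contribute at most $\|S\|_2/(1-\beta)$, which (S.2) controls. Each remaining term has norm $p/n$, and by (S.1) a given index is of this kind with probability at most $2e^{-cp}$. The chance of at least $k=\lceil\beta n/p\rceil$ such indices is at most $(2e\,p\,e^{-cp}/\beta)^k\le e^{-c\beta n/2}$. Otherwise they contribute at most $\beta$. The same argument applies to the $y_i$.

For (ii), concavity of the logarithm gives $Ee^{-s\|y_i\|_2^2}\le(1+2sM)^{-\nu/2}$ for $s>0$, with $\nu=p/M-1$. The right side is the Laplace transform of $M\chi^2_\nu$. Integrating against $s^{95}$ gives $ER_i^{96}\le[p/\{M(\nu-192)\}]^{96}\le C$. The averages of $R_i^6$ and of $(g_i^2-1)^6$ thus have bounded means and sixteenth central moments $O(n^{-8})$. Markov's inequality gives (ii).

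For (iii), write $X=G\Gamma^{1/2}$ with $G$ standard Gaussian. Chevet's inequality gives $E\max_{\|w\|_2\le1}\|Gw\|_4\le C(n^{1/4}+\sqrt p)$. This maximum is $1$-Lipschitz in $G$, so it exceeds its mean by $n^{1/4}$ with probability at most $2e^{-c\sqrt n}$ (Vershynin, 2018, Theorems 8.7.1 and 5.2.2).

**Step 2: Two sets of weights.** Let $v_i=1/d_i$. Solve (3.1) for the $y_i$ in their $(p-1)$-dimensional space, with parameter $\alpha'$ given by $1+\alpha'=(1+\alpha)(p-1)/p$. This is admissible for large $p_*$. By (3.2), it yields weights $v_i'>0$, depending only on $y_1,\dots,y_n$, such that
$$v_i\,x_i^T(I+W)^{-1}x_i=n\theta=v_i'\,y_i^T(I+W')^{-1}y_i,\qquad W'=\frac1n\sum_iv_i'y_iy_i^T.\tag{S.5}$$
Hence $v_i\le n\theta(1+\|W\|_2)/\|x_i\|_2^2$, and (i) gives $\|W\|_2\le\rho_0(1+\|W\|_2)$. The same holds for $W'$. In particular, $v_i,v_i'\le CR_i$.

**Step 3: Comparing the weights.** Set $\tau_i=(v_i'-v_i)/\sqrt{v_iv_i'}$, the relative difference used by Louart and Couillet (2022). Define
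$$Q_{ij}=\frac{\sqrt{v_iv_j}}n\,y_i^T(I+\Pi W\Pi)^{-1}y_j,\qquad Q'_{ij}=\frac{\sqrt{v_i'v_j'}}n\,y_i^T(I+W')^{-1}y_j.$$
Block inversion gives $(I+W)^{-1}=\Pi(I+\Pi W\Pi)^{-1}\Pi+ww^T$ for some $w$ with $\|w\|_2\le1$. Compute $n\theta(1/v_i-1/v_i')$ from (S.5), and apply the resolvent identity with $W'-\Pi W\Pi=n^{-1}\sum_j(v_j'-v_j)y_jy_j^T$. Multiplying by $\sqrt{v_iv_i'}/n$ gives
$$\theta\tau_i=\frac{\sqrt{v_iv_i'}}n\,(w^Tx_i)^2+\sum_jQ_{ij}Q'_{ij}\tau_j.$$

By Step 2, both $Q$ and $Q'$ have eigenvalues in $[0,\rho_0]$ and diagonal entries at most $\theta$. By Cauchy–Schwarz, the symmetric matrix $(Q_{ij}Q'_{ij})$ has absolute row sums at most $\rho_0\theta$. Its operator norm on every $\ell_s$, $s\ge1$, is therefore at most $\rho_0\theta$. Hölder's inequality, (ii) and (iii) give
$$|\tau|_{3/2}\le\frac{C\,|R|_6\,|Xw|_4^2}{n\theta(1-\rho_0)}\le C\Big(\frac1p+\frac1{\sqrt n}\Big).$$

**Step 4: Conclusion.** Let $\kappa=n^{-1}\sum_iv_i$, which does not depend on $a$. Then
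$$\frac{a^TWa}{a^T\Gamma a}-\kappa=\frac1n\sum_iv_i'(g_i^2-1)-\frac1n\sum_i\tau_i\sqrt{v_iv_i'}\,(g_i^2-1).$$
By Hölder's inequality with exponents $3/2$, $6$ and $6$, the second term is $O(1/p+1/\sqrt n)$. For the first term, condition on the $y_i$. The parts of (i) and (ii) that involve only the $y_i$ give $\|v'\|_2\le C\sqrt n$ and $\|v'\|_\infty\le Cn^{1/6}$. By (S.1), the first term is then $O(t)$ with conditional probability at least $1-2n^{-8}$.

Also, $v_i\ge n\theta/\|x_i\|_2^2$, so Jensen's inequality and (S.3) give $\kappa\ge n\theta/\operatorname{tr}S\ge c$. A union bound over $\mathcal V$ now gives (S.4), with $t+1/p$ in place of $t$, with probability $1-O(n^{-6})$. Normalizing and polarizing as in Section S1 yields $\|\hat\Gamma-\Gamma\|_{\max}\le C(t+1/p)$.

Finally, $t\le16\sqrt{\log p/n}$ if $p\ge n^{1/4}$, and $t\le1/p$ otherwise. Adding (2.1) completes the proof. ∎

## References

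Aitchison, J. (1986). *The Statistical Analysis of Compositional Data*. Chapman and Hall.

Bickel, P. J. and E. Levina (2008). Covariance regularization by thresholding. *The Annals of Statistics* 36, 2577–2604.

Cao, Y., W. Lin, and H. Li (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *Journal of the American Statistical Association* 114, 759–772.

Choi, Y.-G., J. Lim, A. Roy, and J. Park (2019). Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage. *Journal of Multivariate Analysis* 171, 234–249.

Couillet, R. and M. McKay (2014). Large dimensional analysis and optimization of robust shrinkage covariance matrix estimators. *Journal of Multivariate Analysis* 131, 99–120.

Couillet, R., F. Pascal, and J. W. Silverstein (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *Journal of Multivariate Analysis* 139, 56–78.

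Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Goes, J., G. Lerman, and B. Nadler (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. *The Annals of Statistics* 48, 86–110.

Li, D., A. Srinivasan, L. Xue, and X. Zhan (2023). Robust shape matrix estimation for high-dimensional compositional data with application to microbial inter-taxa analysis. *Statistica Sinica* 33, 1577–1602. Accepted manuscript SS-2021-0147.

Louart, C. and R. Couillet (2022). A concentration of measure and random matrix approach to large-dimensional robust statistics. *The Annals of Applied Probability* 32, 4737–4762.

Pascal, F., Y. Chitour, and Y. Quek (2014). Generalized robust shrinkage estimator and its application to STAP detection problem. *IEEE Transactions on Signal Processing* 62, 5640–5651.

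Romanov, E., G. Kur, and B. Nadler (2023). Tyler's and Maronna's M-estimators: Non-asymptotic concentration results. *Journal of Multivariate Analysis* 196, 105184.

Rothman, A. J., E. Levina, and J. Zhu (2009). Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* 104, 177–186.

Sun, Y., P. Babu, and D. P. Palomar (2014). Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. *IEEE Transactions on Signal Processing* 62, 5143–5156.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics* 15, 234–251.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Xue, L., S. Ma, and H. Zou (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association* 107, 1480–1491.

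Zhang, T., X. Cheng, and A. Singer (2016). Marčenko–Pastur law for Tyler's M-estimator. *Journal of Multivariate Analysis* 149, 114–123.
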